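# Sharp inertial conditions for the strong convergence of a viscosity-type Tseng's extragradient algorithm for pseudomonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan and Qin proved strong convergence of an inertial viscosity-type Tseng's extragradient algorithm when the inertial term is $o(\alpha_n)$, where $\alpha_n$ is the viscosity parameter. We determine how much inertia the same algorithm tolerates. If the bound $\delta$ on the inertial coefficients is at most an explicit number $\delta_*$, no further restriction is needed. For $\delta_*<\delta\le1$ the critical size of the inertial term is $\sqrt{\alpha_n}$, and for $\delta>1$ it is $\alpha_n$. For power-law parameters the conditions are necessary and sufficient, including all boundary cases. The operator has to be pseudomonotone only on the feasible set. We also obtain a convergence rate under an error bound, and a variant that needs neither Lipschitz continuity nor a line search.

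**Keywords:** Pseudomonotone variational inequality; Tseng's extragradient method; inertial method; viscosity method; sharp conditions

**MSC:** 47H05; 47J20; 47J25; 65K15

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. We study the problem
$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C, \tag{VIP}$$
whose solution set is written $S$. For $K\subset H$, the mapping $A$ is called

1. *monotone on $K$* if $\langle Ax-Ay,x-y\rangle\ge0$ for $x,y\in K$;
2. *pseudomonotone on $K$* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in K$;
3. *sequentially weakly continuous on $K$* if $x_k\rightharpoonup x$ in $K$ implies $Ax_k\rightharpoonup Ax$.

Tseng's method [16] uses one projection per iteration:
$$y_n=P_C(x_n-\gamma Ax_n),\qquad x_{n+1}=y_n-\gamma(Ay_n-Ax_n).\tag{TEGM}$$
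Boţ, Csetnek and Vuong [4] proved its weak convergence for pseudomonotone problems.

Tan and Qin [14] added an adaptive step size with parameter $\mu\in(0,1)$, Moudafi's viscosity step [12] with a contraction $f$ and weights $\alpha_n$, and an inertial term. That term has coefficient at most $\delta$ and is cut off at length $\epsilon_n$. Their method is Algorithm 1 below; they write $\phi,\varphi_n$ for $\mu,\alpha_n$. Their Theorem 3.1 gives $x_n\to u=P_Sf(u)$ when $A$ is Lipschitz continuous and pseudomonotone on $H$, sequentially weakly continuous on $C$, and
$$\epsilon_n/\alpha_n\to0.\tag{1.1}$$
Condition (1.1) is the usual one for such methods. It lets the proof treat inertia as an error of lower order than the viscosity step.

Larger inertial terms are best understood for weak convergence. Alvarez and Attouch [1] treated the proximal method under a summability condition, or with nondecreasing coefficients bounded by a constant below $1/3$. For Tseng's method, Boţ, Sedlmayer and Vuong [5] allow nondecreasing coefficients bounded by a constant below the root $\delta_*\in(0,1/3)$ of
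$$\frac{\delta_*(1+\delta_*)}{(1-\delta_*)^2}=\kappa:=\frac{1-\mu}{1+\mu}.\tag{1.2}$$
Strongly convergent inertial schemes of other forms appear in [11] for fixed point problems and in [8] for monotone inclusions.

On the operator side, [10, 13, 17] treat quasimonotone mappings. In [13, 17], weak continuity is relaxed to weak lower semicontinuity of $\|A\cdot\|$. In infinite dimensions, [4, 5, 13, 17] all impose generalized monotonicity on the whole space. Wang, Liu and Yang [17] handle uniformly continuous mappings without a line search, but their strong convergence theorem needs an extra condition modelled on strong pseudomonotonicity.

We improve the theorem of [14] in three ways.

**(1) Exact conditions on the inertia.** Let $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$, and $\epsilon_n=c(n+1)^{-\omega}$ with $c>0$. Condition (1.1) reads $\omega>\sigma$. We prove that Algorithm 1 converges to $u$ on all problems exactly in the following cases.

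| inertial bound | necessary and sufficient condition |
|---|---|
| $\delta\le\delta_*$ | none |
| $\delta_*<\delta\le1$ | $\omega>\sigma/2$ |
| $\delta>1$ | $\omega>\sigma$ |

General sequences are covered as well, and the inertial coefficients need not be monotone.

**(2) Weaker conditions on the operator.** Pseudomonotonicity is needed only on $C$, in any dimension, and weak continuity is relaxed. After a small change in the step, uniform continuity on bounded sets replaces Lipschitz continuity at the same cost per iteration.

**(3) A rate.** Under a Hölder error bound we estimate $\|x_n-u\|$, and we show that the dependence on $\epsilon_n$ is optimal.

Section 2 collects tools, Section 3 proves convergence, Section 4 gives the examples that establish necessity, and Section 5 concludes.

## 2. Preliminaries

We write $t^\pm=\max\{\pm t,0\}$. We use the inequalities $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ for $x,y\in H$, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.

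**Lemma 2.1** ([6]). *If $A$ is continuous and pseudomonotone on $C$, then $y\in C$ belongs to $S$ if and only if $\langle Ax,x-y\rangle\ge0$ for all $x\in C$. In particular, $S$ is closed and convex.*

Let $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. We call a nonnegative sequence $\{e_n\}$ **negligible** if, for every $c>0$,
$$\Theta_n(c):=\sup_{m\ge n}\sum_{k=n}^{m-1}(e_k-c\alpha_k)\to0\qquad(n\to\infty).$$
Conditions of this kind are familiar in stochastic approximation [9]. Summable sequences are negligible, and so are sequences that are $o(\alpha_n)$. Negligible sequences tend to zero. The class is closed under sums, positive multiples and the shift $e_n\mapsto e_{n+1}$.

**Lemma 2.2.** *Let $V_n\ge0$, let $b,c>0$, and let $\{e_n\}$ be negligible. If $V_{n+1}\le\max\{b,\,V_n-c\alpha_n+e_n\}$ for all large $n$, then $\limsup V_n\le b$.*

*Proof.* For large $n$,
$$\sum_{k=n}^{m-1}(e_k-c\alpha_k)\le\Theta_n(c/2)-\frac c2\sum_{k=n}^{m-1}\alpha_k\to-\infty\qquad(m\to\infty).$$
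Hence $V_n\le b$ infinitely often. If $m$ is large and $n\le m$ is the last such index, then $V_m\le b+\Theta_n(c)$. ∎

## 3. Main results

We work under the following assumptions.

- **(A1)** $C$ is closed and convex, and $S\ne\emptyset$.
- **(A2)** $A$ is continuous and pseudomonotone on $C$, and has property **(W)**: if $y_k\in C$, $y_k\rightharpoonup y$ and $\langle Ay_k,x-y_k\rangle\to0$ for every $x\in C$, then $y\in S$.
- **(A3)** $A$ is $L$-Lipschitz continuous on $H$.
- **(A4)** $f:H\to H$ is a contraction with constant $\rho\in[0,1)$.
- **(A5)** $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

Let $u$ be the fixed point of $P_S\circ f$, and put $\zeta=f(u)-u$ and $\beta=1-\rho$. Then
$$\langle\zeta,x-u\rangle\le0\qquad\forall x\in S.\tag{3.1}$$

**Remark 3.1.** Property (W) holds in each of the usual settings.

- If $A$ is sequentially weakly continuous on $C$, subtracting the relation for $x=y$ gives $\langle Ay,x-y\rangle=0$ on $C$.
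- If $A$ is monotone on $C$, then $\langle Ax,x-y\rangle\ge0$ on $C$, and Lemma 2.1 applies.
- Let $A$ be continuous and pseudomonotone on $H$, with $\|Ay\|\le\liminf\|Ay_k\|$. We may assume $Ay\ne0$. The points $x_k=x-\langle Ay_k,x-y_k\rangle Ay_k/\|Ay_k\|^2$ tend to $x$ and satisfy $\langle Ay_k,x_k-y_k\rangle=0$. Hence $\langle Ax_k,x_k-y_k\rangle\ge0$, and Lemma 2.1 applies in the limit.

**Algorithm 1** ([14]). Choose $\delta,\gamma_1,\epsilon_n>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$ compute
$$\begin{aligned}
\delta_n&=\min\{\delta,\ \epsilon_n/\|x_n-x_{n-1}\|\}, & s_n&=x_n+\delta_n(x_n-x_{n-1}),\\
y_n&=P_C(s_n-\gamma_nAs_n), & z_n&=y_n-\gamma_n(Ay_n-As_n),\\
x_{n+1}&=\alpha_nf(z_n)+(1-\alpha_n)z_n, & \gamma_{n+1}&=\min\{\gamma_n,\ \mu\|s_n-y_n\|/\|As_n-Ay_n\|\}.
\end{aligned}$$
A quotient with zero denominator is read as $+\infty$.

The first lemma replaces [14, Lemma 3.2] and uses no point outside $C$. Its segment argument is of a type used in existence theory for quasimonotone problems [2].

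**Lemma 3.1.** *Assume (A2). Let $y_k\in C$, $y_k\rightharpoonup y$, let $\{Ay_k\}$ be bounded, and suppose $\liminf\langle Ay_k,x-y_k\rangle\ge0$ for all $x\in C$. Then $y\in S$.*

*Proof.* Pass to a subsequence along which $Ay_k$ converges weakly and $\langle Ay_k,y_k\rangle$ converges. Then $\ell(x)=\lim\langle Ay_k,x-y_k\rangle$ is affine, and nonnegative on $C$. If it vanishes on $C$, apply (W).

Otherwise choose $\bar x\in C$ with $\ell(\bar x)>0$. For $x\in C$ and $t\in(0,1)$, the point $x^t=(1-t)x+t\bar x$ satisfies $\ell(x^t)>0$. Pseudomonotonicity on $C$ gives $\langle Ax^t,x^t-y_k\rangle\ge0$ for large $k$. Let $k\to\infty$, then $t\to0$, and apply Lemma 2.1. ∎

Put $d_n=\|z_n-s_n\|$ and $D_n=\|s_n-u\|$. Property (P1) below is the standard estimate for Tseng's step [5, 14, 16].

**Lemma 3.2.** *Under (A1)–(A4), Algorithm 1 has the following properties.*

- **(P1)** *For large $n$, $\|z_n-u\|^2\le D_n^2-\kappa_nd_n^2$, where $\sum|\kappa_n-\kappa|<\infty$.*
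- **(P2)** *If $s_n\rightharpoonup x$ and $d_n\to0$ along a subsequence, then $x\in S$.*

*Proof.* The sequence $\gamma_n$ is nonincreasing and at least $\min\{\gamma_1,\mu/L\}$. Thus $\mu_n=\mu\gamma_n/\gamma_{n+1}$ satisfies $\sum|\mu_n-\mu|<\infty$. Also $\|z_n-y_n\|\le\mu_n\|s_n-y_n\|$, so
$$(1-\mu_n)\|s_n-y_n\|\le d_n\le(1+\mu_n)\|s_n-y_n\|.\tag{3.2}$$
The projection inequality gives
$$\langle s_n-z_n,y_n-x\rangle\ge\gamma_n\langle Ay_n,y_n-x\rangle\qquad\forall x\in C.\tag{3.3}$$
For $x=u$ the right side is nonnegative. Therefore
$$\begin{aligned}\|z_n-u\|^2&=D_n^2-\|s_n-y_n\|^2+\|z_n-y_n\|^2-2\langle s_n-z_n,y_n-u\rangle\\&\le D_n^2-(1-\mu_n^2)\|s_n-y_n\|^2.\end{aligned}$$
This proves (P1) with $\kappa_n=(1-\mu_n)/(1+\mu_n)$. Property (P2) follows from (3.2), (3.3) and Lemma 3.1. ∎

From now on we write
$$\begin{gathered}v_n=x_n-x_{n-1},\quad p_n=\delta_nv_n,\quad q_n=x_{n+1}-s_n,\\ a_n=\|x_n-u\|^2,\quad h_n=2\langle x_n-u,p_n\rangle,\quad g_n=D_n^2-a_{n+1}.\end{gathered}$$
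Then $\|p_n\|\le\epsilon_n$ and $v_{n+1}=p_n+q_n$. Expanding squares gives
$$\Delta_n:=a_{n+1}-a_n=h_n+\|p_n\|^2-g_n,\qquad h_{n+1}=\delta_{n+1}\big(\Delta_n+\|v_{n+1}\|^2\big).\tag{3.4}$$
The next lemma does not assume that the iterates are bounded.

**Lemma 3.3.** *Assume (A4), (A5) and (P1). Assume (P2) for those subsequences on which $d_n^2=O(\alpha_n)$. There is $M>0$ such that, for large $n$,*
$$\sqrt{a_{n+1}}\le D_n+\alpha_n\|\zeta\|,\quad \big|\|q_n\|-d_n\big|\le M\alpha_n(1+D_n),\quad\|q_n\|\le M(1+D_n),\tag{3.5}$$
$$g_n\ge\kappa_n\|q_n\|^2+\alpha_nJ_n,\qquad J_n:=\beta D_n^2-2\langle\zeta,s_n-u\rangle-M(1+D_n)\|q_n\|.\tag{3.6}$$
*Moreover, for each $\eta>0$ and all large $n$,*
$$D_n\ge\eta\ \Longrightarrow\ g_n\ge\frac\kappa2\|q_n\|^2+\frac\beta2\alpha_nD_n^2.\tag{3.7}$$

*Proof.* For large $n$ we have $\|z_n-u\|\le D_n$, hence $d_n\le2D_n$ and $\|f(z_n)-z_n\|\le2D_n+\|\zeta\|$. Also
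$$\|x_{n+1}-u-\alpha_n\zeta\|\le(1-\beta\alpha_n)\|z_n-u\|.$$
These facts give (3.5) and
$$a_{n+1}\le(1-\beta\alpha_n)(D_n^2-\kappa_nd_n^2)+2\alpha_n\langle\zeta,s_n-u\rangle+2\alpha_n\|\zeta\|\|q_n\|.$$
Insert $d_n^2\ge\|q_n\|^2-2M\alpha_n(1+D_n)\|q_n\|$ and use $\|q_n\|^2\le M(1+D_n)\|q_n\|$. After enlarging $M$ we obtain (3.6).

Suppose (3.7) fails along a subsequence. Since $D_n\ge\eta$ there, Young's inequality gives
$$M\alpha_n(1+D_n)\|q_n\|\le\tfrac\kappa8\|q_n\|^2+o(\alpha_n)D_n^2.$$
With (3.6) this yields
$$\frac\kappa4\|q_n\|^2+\Big(\frac\beta2-o(1)\Big)\alpha_nD_n^2\le2\alpha_n\langle\zeta,s_n-u\rangle.$$
So along the subsequence $D_n$ is bounded, $d_n^2=O(\alpha_n)$, and $\liminf\langle\zeta,s_n-u\rangle>0$. A weak cluster point lies in $S$ by (P2), which contradicts (3.1). ∎

**Theorem 3.1.** *Assume (A1)–(A5) and one of the following:*

- **(a)** *$\delta\le\delta_*$, with $\epsilon_n\in(0,\infty]$ arbitrary;*
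- **(b)** *$\delta<1$ and $\{\epsilon_n^2\}$ is negligible;*
- **(c)** *$\delta\le1$, $\epsilon_n^2/\alpha_n\to0$ and $\sup_n(\alpha_{n+1}^{-1/2}-\alpha_n^{-1/2})<\infty$;*
- **(d)** *$\{\epsilon_n\}$ is negligible.*

*Then the sequence $\{x_n\}$ of Algorithm 1 converges in norm to $u=P_Sf(u)$.*

*Proof.* About $\delta_n$ we use only $0\le\delta_n\le\delta$ and $\|p_n\|\le\epsilon_n$. The use of positive parts of increments goes back to [1].

**Claim 1.** *The conclusion holds under (a).*

We may take $\delta=\delta_*<1/3$. Put $\tau=1/(1-\delta)$ and
$$V_n=a_n+\tau h_n^++2\tau^2\|p_n\|^2,\qquad E_n=g_n-\kappa\|q_n\|^2,$$
$$N_n=\|p_n-\delta v_{n+1}\|^2+\|p_{n+1}-\delta v_{n+1}\|^2.$$
Note that $V_n\ge\max\{a_n,D_n^2\}$. We first show that
$$V_{n+1}+\tfrac12N_n\le V_n-\lambda_nE_n\quad\text{for some }\lambda_n\in\{\tfrac14,\tau\}.\tag{3.8}$$

Suppose $\Delta_n+\|v_{n+1}\|^2\ge0$. By (3.4), $h_{n+1}^+\le\delta(\Delta_n+\|v_{n+1}\|^2)$. Also $\|p_{n+1}\|^2\le\delta^2\|v_{n+1}\|^2-\|p_{n+1}-\delta v_{n+1}\|^2$. Since $1+\tau\delta=\tau$ and $\delta+2\tau\delta^2=\kappa(1-\delta)$,
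$$V_{n+1}\le a_n+\tau\Delta_n+\tau\kappa(1-\delta)\|v_{n+1}\|^2-\|p_{n+1}-\delta v_{n+1}\|^2.$$
Substitute $\Delta_n=h_n+\|p_n\|^2-\kappa\|q_n\|^2-E_n$ and the identity
$$\|v_{n+1}\|^2=\frac{\|p_n\|^2}{\delta}+\frac{\|q_n\|^2}{1-\delta}-\frac{\|p_n-\delta v_{n+1}\|^2}{\delta(1-\delta)}.$$
The terms in $\|q_n\|^2$ cancel, and those in $\|p_n\|^2$ add up to $2\tau^2\|p_n\|^2$. As $\tau\kappa/\delta\ge1$, we obtain (3.8) with $\lambda_n=\tau$.

Suppose instead $\Delta_n<-\|v_{n+1}\|^2$. Then $h_{n+1}^+=0$, and $2\tau^2\delta^2\le\frac12$ gives
$$V_{n+1}\le a_n+\tfrac14\Delta_n-\tfrac14\|v_{n+1}\|^2\le V_n-\tfrac14E_n-\|p_n\|^2-\tfrac14\|v_{n+1}\|^2.$$
Since $N_n\le2\|p_n\|^2+\frac13\|v_{n+1}\|^2$, (3.8) holds with $\lambda_n=\frac14$.

By (3.5) and (3.6), $E_n\ge\alpha_nJ_n-\chi_n(1+V_n)$ for a summable sequence $\chi_n\ge0$, and $|J_n|=O(1+V_n)$. In particular,
$$V_{n+1}+\tfrac12N_n\le V_n+o(1)(1+V_n).\tag{3.9}$$

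Fix $\eta\in(0,1)$. We assert that there is an integer $j\ge2$ such that every large $n$ with $V_n\ge\eta$ satisfies
$$V_{n+j}\le(1-j^{-3})V_n\qquad\text{or}\qquad V_{n+1}\le\Big(1-\frac{\beta\alpha_n}8+\frac{3\chi_n}\eta\Big)V_n.\tag{3.10}$$
If not, choose for each $j$ an index $n=n_j\ge j$ with $V_n\ge\eta$ that violates both inequalities. By (3.9) we can take it so large that
$$V_{n+j}+\tfrac12\sum_{k=n}^{n+j-1}N_k\le(1+j^{-3})V_n.$$
Then $\sum_{k=n}^{n+j-1}N_k\le4j^{-3}V_n$. For $n\le k<n+j$ it follows that
$$\|\delta v_{k+1}-p_n\|\le2\sum_{i=n}^{n+j-1}\sqrt{N_i}\le\frac4j\sqrt{V_n}.$$
Averaging over $k$ gives
$$\|p_n\|\le\frac\delta j\|x_{n+j}-x_n\|+\frac4j\sqrt{V_n}\le\frac5j\sqrt{V_n}.$$
Thus $\|p_n\|$, $\|v_{n+1}\|$ and $\|q_n\|$ are $o(\sqrt{V_n})$ along $n=n_j$, and $D_n^2/V_n\to1$.

Furthermore, $\limsup_j\langle\zeta,s_n-u\rangle/V_n\le0$. This is clear on subsequences where $V_n\to\infty$. On subsequences where $V_n$ is bounded we have $d_n\to0$, so it follows from (P2) and (3.1). Hence $J_n\ge\beta V_n/2$ for large $j$. Now (3.8) gives the second inequality in (3.10), a contradiction.

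Starting from a large index, form a chain of indices as follows. Move from $n$ to $n'=n+1$ if $V_n<\eta$ or the second inequality in (3.10) holds, and to $n'=n+j$ otherwise. If $V_n<\eta$, then $V_{n'}\le2\eta$ by (3.9). If $V_n\ge\eta$, then (3.10) and $\alpha_n\to0$ give
$$V_{n'}\le V_n\exp\sum_{k=n}^{n'-1}\Big(\frac{3\chi_k}{\eta}-\frac{\beta\alpha_k}8\Big).$$
So $V_n<\eta$ infinitely often on the chain, and $\limsup V_n\le2\eta$ along it. The gaps in the chain are at most $j$, so (3.9) extends this bound to the whole sequence. Since $\eta$ is arbitrary, $a_n\to0$.

In the remaining claims, $\eta>0$ is fixed and $n$ is large.

**Claim 2.** *The conclusion holds under (b).*

Put $\tau=1/(1-\delta)$ and $V_n=a_n+\tau h_n^+$. If $D_n<\eta$, then $V_{n+1}\le2\eta^2$ by (3.5) and $\epsilon_n\to0$. If $D_n\ge\eta$, then $g_n\ge0$, and (3.4) gives
$$\Delta_n\le h_n^++\epsilon_n^2-g_n,\qquad h_{n+1}^+\le\delta(h_n^++\epsilon_n^2)+\epsilon_{n+1}(\epsilon_n+\|q_n\|).$$
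By (3.7) and Young's inequality, for some constant $M_1$,
$$\begin{aligned}V_{n+1}-V_n&\le-g_n+\tau\epsilon_n^2+\tau\epsilon_{n+1}(\epsilon_n+\|q_n\|)\\&\le-\tfrac\beta2\alpha_nD_n^2+M_1(\epsilon_n^2+\epsilon_{n+1}^2).\end{aligned}\tag{3.11}$$
Lemma 2.2 yields $\limsup a_n\le2\eta^2$.

**Claim 3.** *The conclusion holds under (c).*

Choose $\Lambda>0$ with $\alpha_{n+1}^{-1/2}\le\alpha_n^{-1/2}+\Lambda$. Put
$$c=\beta\eta^2/12,\qquad m_n=h_n^+/\sqrt{\alpha_n},\qquad V_n=a_n+m_n^2/c.$$
Since $m_n=o(1)\sqrt{a_n}$, the inequality $D_n<\eta$ implies $V_{n+1}\le2\eta^2$.

Let $D_n\ge\eta$ and $B_n=\beta D_n^2/12\ge c$. Then $m_n=o(1)D_n$, so $\Lambda m_n\le B_n$. By (3.4) and (3.7),
$$\Delta_n\le\sqrt{\alpha_n}\,m_n-4\alpha_nB_n-\tfrac\kappa2\|q_n\|^2.\tag{3.12}$$

Suppose first that $\|q_n\|^2\le c\alpha_n/4$. Then $\|v_{n+1}\|^2\le\alpha_nB_n$, and (3.4) gives
$$m_{n+1}\le(1+\Lambda\sqrt{\alpha_n})(m_n-3\sqrt{\alpha_n}B_n)^+\le(m_n-2c\sqrt{\alpha_n})^+.$$
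If $m_n\le2c\sqrt{\alpha_n}$, then $m_{n+1}=0$ and $\Delta_n\le-2c\alpha_n$. Otherwise $(m_{n+1}^2-m_n^2)/c\le-2\sqrt{\alpha_n}\,m_n$. In both cases $V_{n+1}\le V_n-2c\alpha_n$.

Suppose next that $\|q_n\|^2>c\alpha_n/4$. Then $\frac12\|q_n\|\le\|v_{n+1}\|\le2\|q_n\|$. Using $\delta_{n+1}\le\epsilon_{n+1}/\|v_{n+1}\|$ in (3.4), we get
$$h_{n+1}^+\le\epsilon_{n+1}\big(4m_n/\sqrt c+2\|q_n\|\big),$$
so $m_{n+1}^2=o(1)(m_n^2+\|q_n\|^2)$. Since $\sqrt{\alpha_n}\,m_n\le c\alpha_n+m_n^2/(4c)$, (3.12) again gives $V_{n+1}\le V_n-2c\alpha_n$.

Lemma 2.2 yields $\limsup a_n\le2\eta^2$.

**Claim 4.** *The conclusion holds under (d).*

By (3.5), (3.7) and $D_{n+1}\le\sqrt{a_{n+1}}+\epsilon_{n+1}$,
$$D_{n+1}\le\max\{2\eta,\ D_n-\tfrac14\beta\eta\alpha_n+\epsilon_{n+1}\}.$$
Lemma 2.2 gives $D_n\to0$, and then $a_n\to0$ by (3.5). ∎

**Corollary 3.1.** *Assume (A1)–(A4) and $\delta<1$. Let $\alpha_n=(n+1)^{-\sigma}$ and $\epsilon_n=c(n+1)^{-\omega}$, with $0<\sigma<1$ and $\omega>\sigma/2$. Suppose that, for some $\vartheta\in(0,1]$ and $M_0>0$,*
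$$\operatorname{dist}(x,S)\le M_0\|x-P_C(x-Ax)\|^{\vartheta}\quad\text{for all } x \text{ near } u.$$
*Then $\|x_n-u\|^2=O(n^{-r})$, where $r=\min\{\sigma\vartheta/(2-\vartheta),\ 2\omega-\sigma\}$.*

*Proof.* By Theorem 3.1, $s_n\to u$. We use the standard bound
$$\|s_n-P_C(s_n-As_n)\|\le\max\{1,\gamma_n^{-1}\}\|s_n-y_n\|.$$
With (3.1), (3.2) and (3.5), it gives
$$\langle\zeta,s_n-u\rangle\le\|\zeta\|\operatorname{dist}(s_n,S)=O\big(\|q_n\|^\vartheta+\alpha_n^\vartheta\big).$$
By (3.6) and Young's inequality,
$$g_n\ge\tfrac\kappa2\|q_n\|^2+\beta\alpha_nD_n^2-O\big(\alpha_n^{2/(2-\vartheta)}\big).$$
The computation in Claim 2 therefore gives (3.11) for all large $n$, with the additional error $O(\alpha_n^{2/(2-\vartheta)})$. As $V_n=O(D_n^2+\epsilon_n^2)$, there is $c'>0$ with
$$V_{n+1}\le(1-c'\alpha_n)V_n+O(\alpha_nn^{-r}).$$
Since $n^{-r}-(n+1)^{-r}=o(\alpha_nn^{-r})$, induction gives $V_n=O(n^{-r})$. ∎

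For Halpern iterations without inertia, rates under Hölder error bounds are given in [3].

Lemma 3.3 needs (P2) only when $d_n^2=O(\alpha_n)$. This leaves room for vanishing step sizes, and so for non-Lipschitz mappings.

**Algorithm 2.** Choose a nonincreasing sequence $\psi_n\to0$ with $\alpha_n/\psi_n^2\to0$, and $\gamma_1\ge\psi_1$. Proceed as in Algorithm 1, except for $z_n$ and $\gamma_{n+1}$:

- if $\gamma_n\|As_n-Ay_n\|\le\mu\|s_n-y_n\|$, set $z_n=y_n-\gamma_n(Ay_n-As_n)$ and $\gamma_{n+1}=\gamma_n$;
- otherwise set $z_n=s_n$ and $\gamma_{n+1}=\max\{\gamma_n/2,\psi_{n+1}\}$.

**Theorem 3.2.** *Assume (A1), (A2), (A4), (A5) and one of (b)–(d). If $A$ is uniformly continuous on bounded subsets of $H$, then the sequence $\{x_n\}$ of Algorithm 2 converges in norm to $u$.*

*Proof.* Property (P1) holds with $\kappa_n=\kappa$. In the first branch this follows as in Lemma 3.2, and in the second it is trivial. Also $\gamma_n$ is nonincreasing and $\gamma_n\ge\psi_n$.

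Consider a subsequence with $s_n\rightharpoonup\bar x$ and $d_n^2=O(\alpha_n)$. Since $A$ is bounded on bounded sets, $As_n$, $y_n$ and $Ay_n$ are bounded along it. At indices of the first branch,
$$\|s_n-y_n\|/\gamma_n\le d_n/((1-\mu)\psi_n)\to0.$$
If the second branch occurs infinitely often, then $\gamma_n\to0$. At its indices,
$$\mu\|s_n-y_n\|/\gamma_n<\|As_n-Ay_n\|.$$
This first gives $s_n-y_n\to0$ and then, by uniform continuity, $\|s_n-y_n\|/\gamma_n\to0$.

So $(s_n-y_n)/\gamma_n\to0$ and $As_n-Ay_n\to0$ along the whole subsequence. The projection inequality gives $\liminf\langle Ay_n,x-y_n\rangle\ge0$ for $x\in C$, and $\bar x\in S$ by Lemma 3.1. Hence Lemma 3.3 applies, and Claims 2–4 hold unchanged. ∎

**Remark 3.2.** By Remark 3.1, Theorem 3.1(d) contains [14, Theorem 3.1]. The control experiments in [14] use $\mu=0.1$ and $\delta=0.3<\delta_*\approx0.304$, so for those parameters the cut-off can be omitted. In finite dimensions, Theorem 3.2 covers every solvable problem whose mapping is continuous, and pseudomonotone on $C$.

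## 4. Examples

The examples in this section are analytic. They use Algorithm 1 exactly as stated, and their mappings satisfy the hypotheses of [14]. We fix $\mu,\gamma_1,\delta$ and assume (A5) and
$$\epsilon_{n+1}/\epsilon_n\to1,\qquad\alpha_n=O(\epsilon_n).\tag{4.1}$$

In the main example, inertia sustains a rotation of amplitude about $\epsilon_n$ around $S$, and the rotation pushes the iterates along $S$. A similar drift caused by oscillation is known for gradient descent at the edge of stability [7].

Identify $\mathbb R^2$ with $\mathbb C$. Let $a\ge0$, and let $G$ be a positive Lipschitz function on the unit circle, extended by $G(w)=G(w/|w|)$. Put
$$F(w)=(a-i)G(w)w,\qquad Y(w)=w-F(w),\qquad Z(w)=w-F(Y(w)).$$

**Lemma 4.1.** *Let $\delta_*<\delta\le1$. There exist $a\in(0,1)$, $G$, nonzero $w_0,w_1$, $\eta\in(0,\frac12)$, $\delta'\in(0,\delta)$ and $K\in\mathbb N$ with the following property. For any $\delta_n\in[0,\delta]$ and $\eta_n\in[0,\eta]$, define*
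$$\hat w_n=w_n+\delta_n(w_n-w_{n-1}),\qquad w_{n+1}=(1-\eta_n)Z(\hat w_n).$$
*Then:*

1. *$|w_{n+1}|$, $|w_n-w_{n-1}|$ and $|Y(\hat w_n)|$ lie between fixed positive multiples of $|w_n|$;*
2. *if $\delta_k\ge\delta'$ for $n\le k<n+K$, then $|w_{n+K}|\ge2|w_n|$;*
3. *if $\delta>1/3$, then $G$ is a constant at most $\mu/3$; if $\delta\le1/3$, then $|F(Y(\hat w_n))-F(\hat w_n)|\le(\mu-4a)|F(\hat w_n)|$.*

*Proof.* **Case 1: $\delta>1/3$.** Take $G\equiv b\le\mu/3$, and at first $a=0$ and $\eta_n=0$. Then $Z(w)=Tw$ with $T=1+ib-b^2$. The numbers $\xi_n=1-w_{n-1}/w_n$ satisfy
$$w_{n+1}=T(1+\delta_n\xi_n)w_n,\qquad\xi_{n+1}=\Phi(\delta_n\xi_n),\qquad\Phi(\xi)=1-\frac1T+\frac1T\,\frac{\xi}{1+\xi}.$$
Let $c=(1+i)/8$ and $\mathbb D=\{\xi:|\xi-c|\le|c|\}$. This disc has $0$ on its boundary, so $\delta_n\mathbb D\subset\mathbb D$. Also $|\xi|<1/2$ on $\mathbb D$.

The map $\xi\mapsto\xi/(1+\xi)$ sends $\mathbb D$ onto $\frac45\mathbb D$, and $1/T=1-ib+O(b^2)$. Hence $\Phi(\mathbb D)$ is a disc of radius $\frac45|c|+O(b^2)$ whose centre is at distance $\frac15|c|-b/\sqrt2+O(b^2)$ from $c$. For small $b$ it lies in the interior of $\mathbb D$.

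By the Schwarz–Pick lemma, $\xi\mapsto\Phi(\delta\xi)$ has a fixed point $\xi_*$ that attracts $\mathbb D$ uniformly, with derivative of modulus less than one. The number $r=T(1+\delta\xi_*)$ solves
$$r^2-(1+\delta)Tr+\delta T=0.$$
The derivative at $\xi_*$ equals $r'/r$, where $r'$ is the other root. So $|r'|<|r|$.

If $|r|\le1$, then
$$(1+\delta)\big|T-\delta|T|^2\big|=\big|r(1-|r'|^2)+r'(1-|r|^2)\big|\le1-|rr'|^2=1-\delta^2|T|^2.$$
But the square of the left side minus the square of the right side is
$$(1+\delta)(3\delta-1)b^2+O(b^4),$$
which is positive for small $b$. Thus $|r|>1$.

Consequently, for some $K$, any $K$ steps with $\delta_k=\delta$ multiply $|w_n|$ by at least $3$, uniformly in $\xi_n\in\mathbb D$. Choose $w_0,w_1$ with $\xi_1=c$. By compactness, if $a$, $\eta$ and $\delta-\delta'$ are positive and small, the factor is still at least $2$, and $\xi_n$ stays in a compact subset of the interior of $\mathbb D$. This proves the three assertions.

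**Case 2: $\delta\le1/3$.** By (1.2), choose $\mu'\in(0,\mu)$ such that $\kappa'=(1-\mu')/(1+\mu')$ satisfies
$$c_1:=\delta(1+\delta)-\kappa'(1-\delta)^2>0.$$
Let $P=2\pi/N$ with $N$ a large integer, and let $a=P^2$. We choose $G$ so that every iteration turns by exactly $P$.

For $\theta\in[0,2P/5]$ put $\varphi=(P-\theta)/(1+\mu')$ and $\varphi'=\mu'\varphi$, and set
$$G(e^{i\theta})=\frac{\sin\varphi}{\cos\varphi+a\sin\varphi},\qquad G(e^{i(\theta+\varphi)})=\sin(\varphi+\varphi')\,\frac{\cos\varphi+a\sin\varphi}{\cos\varphi'+a\sin\varphi'}.$$
The map $\theta\mapsto\theta+\varphi$ is affine and injective with values in $(P/2,P)$, so these definitions do not conflict. Extend $G$ with period $P$ in the angle, interpolating linearly. Direct substitution gives
$$Y(e^{i\theta})=\frac{e^{i(\theta+\varphi)}}{\cos\varphi+a\sin\varphi},$$
$$Z(e^{i\theta})=e^{iP}\,\frac{\cos\varphi-a\sin\varphi}{\cos\varphi'+a\sin\varphi'}=e^{iP}\Big(1-\frac{\kappa'}2(P-\theta)^2+O(P^3)\Big),\tag{4.2}$$
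and $F(Y(e^{i\theta}))/F(e^{i\theta})=1+\mu'+O(P)$.

Take $w_0=1$, $w_1=e^{iP}$ and $\eta\le1/100$. We show by induction that $w_n=|w_n|e^{inP}$ and $\xi_n:=|w_{n-1}|/|w_n|\in[0.9,1.1]$. Indeed,
$$\hat w_n/w_n=1+\delta_n-\delta_n\xi_ne^{-iP}$$
has argument $\theta$ with $0\le\theta\le\frac{11}{29}P+O(P^3)<\frac25P$. So (4.2) applies. It shows that $w_{n+1}$ has argument $(n+1)P$ and that
$$1/\xi_{n+1}=(1-\eta_n)\big(1+\delta_n(1-\xi_n)+O(P^2)\big).$$
For small $P$ this closes the induction and proves assertions 1 and 3.

Now consider consecutive steps with $\delta_n=\delta$ and $\eta_n=0$. Then $|\xi_{n+1}-1|\le\frac12|\xi_n-1|+O(P^2)$. After a number of steps independent of the initial ratio, $\xi_n=1+O(P^2)$. From then on,
$$\theta=\delta P+O(P^3),\qquad|\hat w_n/w_n|=1+\delta(1-\xi_n)+\tfrac12\delta(1+\delta)P^2+O(P^3),$$
and (4.2) yields
$$1-\xi_{n+1}=\delta(1-\xi_n)+\tfrac12c_1P^2+O(P^3).$$
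Fix $P$ small. After boundedly many further steps, $\xi_n\le1-c_1P^2/4$ holds at every step. So some fixed number $K$ of steps multiplies $|w_n|$ by at least $3$. Assertion 2 follows by compactness for small $\eta$ and $\delta-\delta'$. ∎

**Example 4.1** ($\delta_*<\delta\le1$). Take the data of Lemma 4.1, and let $C=H=\mathbb C\times\mathbb R$. Put $\bar t=0$ if $\delta<1$, and $\bar t=1$ if $\delta=1$. Define
$$g(w,t)=\max_{|p|\le1}\big\{2\operatorname{Re}(\bar pw)+(t-\bar t)|p|^2\big\},\qquad B(w,t)=\big((a-i)w,\ a\,g(w,t)\big).$$
The function $g$ is $\sqrt5$-Lipschitz, so $B$ is $3$-Lipschitz. For $x=(w,t)\neq0$,
$$(t-\bar t)^+\le g(x)\le2|w|+(t-\bar t)^+,\qquad g(x)\ge\frac{|w|^2}{\bar t+\|x\|}.\tag{4.3}$$
The last bound comes from $p=w/(\bar t+\|x\|)$.

The mapping $B$ is monotone. Indeed, if $t\ge t'$ and $p$ is a maximizer at $x'=(w',t')$, then
$$\langle Bx-Bx',x-x'\rangle\ge a\,|w-w'+(t-t')p|^2.$$

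Put $\ell(x)=|w|+t^+$ and
$$\hat G(x)=\frac{G(w)|w|+G(1)t^+}{\ell(x)},\qquad A=\gamma_1^{-1}\hat GB,\qquad f(x)=(1-\eta)x.$$
Here $G(w)|w|=0$ at $w=0$, and $\hat G=G(1)$ where $\ell=0$.

Since $\min G\le\hat G\le\max G$, the mapping $A$ is pseudomonotone on $H$. It is monotone if $\delta>1/3$. The functions $\ell$ and $\hat G\ell$ are Lipschitz, so $|\hat G(x)-\hat G(x')|\,\ell(x')=O(\|x-x'\|)$. Together with $\|Bx'\|=O(\ell(x'))$, this shows that $A$ is Lipschitz. Finally $A0=0$, so $u=0$.

Start from $(w_0,0)$ and $(w_1,0)$. Write $x_n=(w_n,-t_n)$, $e_n=t_n-t_{n-1}$ and $\eta_n=\eta\alpha_n$.

**Claim 1.** *For all $n$, $\gamma_n=\gamma_1$, the sequence $w_n$ follows the recursion of Lemma 4.1, and*
$$e_{n+1}=(1-\eta_n)(\delta_ne_n+b_n)-\eta_nt_n,\qquad b_n=a\hat G(y_n)g(y_n)\ge0.\tag{4.4}$$
*If $\delta<1$, the last coordinates of $s_n$ and $y_n$ are nonpositive.*

We argue by induction. Suppose $\gamma_n=\gamma_1$. Then $z_n=s_n-\gamma_1Ay_n$ and $x_{n+1}=(1-\eta_n)z_n$, which gives (4.4).

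If $\delta<1$, fix $\nu\in(\delta,1)$. Since $1+\delta-\delta/\nu>\nu$, we may assume $\eta$ so small that $(1-\eta)(1+\delta-\delta/\nu)\ge\nu$. The inequalities $t_n\ge\nu t_{n-1}\ge0$ then imply
$$t_n+\delta_ne_n\ge(1+\delta-\delta/\nu)t_n\ge0\quad\text{and}\quad t_{n+1}\ge\nu t_n.$$
As $g\ge0$, this proves the sign assertion. So $\hat G=G$ at $s_n$ and $y_n$. The same is true for $\delta=1$, where $G$ is constant. This gives the recursion for $w_n$.

If $\delta>1/3$, then $\gamma_1A$ is $\mu$-Lipschitz. If $\delta\le1/3$, the last coordinates of $\gamma_1As_n$ and $\gamma_1Ay_n$ lie in $[0,4a|F(\hat w_n)|]$, by (4.3) and assertion 3. Hence
$$\gamma_1\|As_n-Ay_n\|\le\mu|F(\hat w_n)|\le\mu\|s_n-y_n\|.$$
In both cases $\gamma_{n+1}=\gamma_1$.

**Claim 2.** *Suppose $x_n\to0$, and let $T_n=\sup_{k\ge n-1}\|x_k\|$. There is $M$ such that, for large $n$ and all $m>n$,*
$$\sum_{k=n}^{m-1}\epsilon_k^2\le M\,T_n(\bar t+T_n)\Big(1+\sum_{k=n}^{m-1}\alpha_k\Big).\tag{4.5}$$
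*In particular, $\{\epsilon_n^2\}$ is negligible.*

All indices below are large. Let $R_n=|w_n|/\epsilon_n$, and call $n$ *good* if $\delta_n\ge\delta'$. We have
$$\|v_n\|\le\epsilon_{n-1}+\gamma_1\|Ay_{n-1}\|+\eta_{n-1}\|z_{n-1}\|.$$
The last coordinate of $y_{n-1}$ is at most $\bar t$. So (4.1), (4.3) and assertion 1 give constants $c_2,c_3>0$ with
$$c_2R_n\le\|v_n\|/\epsilon_n\le1+o(1)+c_3R_n.$$
Since $\delta'<\delta\le1$, there are $R_*,R^*>0$ such that $n$ is good if $R_n\le R_*$, and is not good if $R_n\ge R^*$.

Moreover, $Q^{-1}\le R_{n+1}/R_n\le Q$ for some $Q>1$. By assertion 2, $K$ consecutive good indices multiply $R_n$ by at least $3/2$. Distinguishing whether or not $R_n\le R_*Q^{-K}$, we get
$$R_{n+K}\ge\min\{\tfrac32R_n,\ R_*Q^{-2K}\}.$$
Thus $\inf R_n>0$. It follows that runs of good indices have bounded length, since otherwise $R_n$ would exceed $R^*$ during a run. Products of consecutive $\delta_k$ therefore decay geometrically in the number of factors.

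By (4.4), $e_{k+1}^-\le\delta_ke_k^-+\alpha_k|t_k|$. Hence
$$\sum_{k=n}^{m-1}e_k^-=O(T_n)\Big(1+\sum_{k=n}^{m-1}\alpha_k\Big).$$
Also by (4.4), $\frac12b_k\le e_{k+1}+e_k^-+\alpha_k|t_k|$. The terms $e_{k+1}$ telescope, so $\sum_{k=n}^{m-1}b_k$ obeys the same bound.

Finally, $\|y_k\|=O(T_n)$ for $k\ge n$. By (4.3), assertion 1 and $\inf R_k>0$, we have $b_k\ge c_4\epsilon_k^2/(\bar t+T_n)$ with $c_4>0$. This proves (4.5). Negligibility follows from $T_n\to0$.

**Example 4.2** ($\delta>1$). Let $C=H=\mathbb R$, $A=0$, $f=0$ and $x_0=x_1=1$. Then $u=0$ and
$$v_{n+1}=(1-\alpha_n)\delta_nv_n-\alpha_nx_n.$$
Since $\delta_n>0$, backward induction shows that two consecutive iterates never both vanish. We show that $x_n\not\to0$.

Suppose $x_n\to0$. By (4.1), the numbers $\xi_n=v_n/\epsilon_n$ satisfy
$$\xi_{n+1}=(1+o(1))\operatorname{sgn}(\xi_n)\min\{\delta|\xi_n|,1\}+o(1).$$
Fix $c\in(0,1/\delta)$. For large $n$, each of the inequalities $\xi_n\ge c$ and $\xi_n\le-c$ persists forever once it holds. As $\sum\epsilon_n=\infty$, this would make $x_n$ unbounded. So $\xi_n\to0$, and eventually $\delta_n=\delta$.

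Fix $\lambda\in(1,\delta)$. For large $k$ we have $\lambda|v_k|\le|v_{k+1}|+\alpha_k|x_k|$, whence
$$\sup_{k\ge n}|v_k|\le(\lambda-1)^{-1}\sup_{k\ge n}\alpha_k|x_k|.$$
There are arbitrarily large $n$ with $|x_n|=\max_{k\ge n}|x_k|>0$. By symmetry assume $x_n>0$, and let $m>n$ be the first index with $x_m\le x_n/2$. Then $v_{n+1}\le0$, and $v_{k+1}\le\lambda v_k\le0$ for $n<k<m$. Therefore
$$\frac{x_n}2\le\sum_{k=n+1}^m|v_k|\le\frac{\lambda|v_m|}{\lambda-1}\le\frac{\lambda x_n}{(\lambda-1)^2}\sup_{k\ge n}\alpha_k,$$
which is false for large $n$.

Call a choice of parameters *admissible* if Algorithm 1 converges to $u$ for all data satisfying (A1)–(A4) and all initial points.

**Theorem 4.1.**

1. *Assume (A5) and (4.1). For $\delta_*<\delta<1$, the parameters are admissible if and only if $\{\epsilon_n^2\}$ is negligible. This condition is also necessary for $\delta=1$. For $\delta>1$ the parameters are never admissible.*
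2. *Let $\alpha_n=(n+1)^{-\sigma}$ with $0<\sigma\le1$, and $\epsilon_n=c(n+1)^{-\omega}$ with $c>0$ and $\omega\in\mathbb R$. The parameters are admissible if and only if $\delta\le\delta_*$, or $\delta\le1$ and $\omega>\sigma/2$, or $\omega>\sigma$.*
3. *For $\delta_*<\delta<1$, $\vartheta=1$ and $\sigma/2<\omega\le\sigma<1$, the bound $O(n^{\sigma-2\omega})$ of Corollary 3.1 cannot be replaced by $o(n^{\sigma-2\omega})$.*

*Proof.* Part 1 follows from Theorem 3.1(b) and the two examples.

In part 2, sufficiency is Theorem 3.1. If $\omega\le\sigma$, then (4.1) holds. If $\omega\le\sigma/2$, then $\epsilon_n^2\ge c^2\alpha_n$, so $\{\epsilon_n^2\}$ is not negligible. Part 1 now gives necessity.

For part 3, use Example 4.1. There $S=\{(0,t):t\le0\}$, and (4.3) gives the error bound with $\vartheta=1$. Theorem 3.1 gives $x_n\to0$. Taking $m=2n$ in (4.5), with $\bar t=0$, shows that $T_n^2$ is at least a positive multiple of $n^{\sigma-2\omega}$. ∎

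## 5. The conclusion

For power-law parameters, we have found exactly when the algorithm of Tan and Qin converges strongly to the viscosity solution. Their condition (1.1) is needed only for $\delta>1$. It can be weakened to $\epsilon_n=o(\sqrt{\alpha_n})$ for $\delta\le1$ and dropped for $\delta\le\delta_*$. Pseudomonotonicity outside $C$ is unnecessary, and Algorithm 2 also removes Lipschitz continuity.

The necessity results assume (4.1) and concern convergence to $u$, so they do not exclude convergence to another solution. An exact criterion for irregular sequences at $\delta=1$ is left open, as is the optimality of the exponent $\sigma\vartheta/(2-\vartheta)$.

## References

1. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, Set-Valued Anal. 9 (2001).
2. D. Aussel, N. Hadjisavvas, On quasimonotone variational inequalities, J. Optim. Theory Appl. 121 (2004).
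3. P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451.
4. R. I. Boţ, E. R. Csetnek, P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, arXiv:1808.08084.
5. R. I. Boţ, M. Sedlmayer, P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.
6. R. W. Cottle, J. C. Yao, Pseudo-monotone complementarity problems in Hilbert space, J. Optim. Theory Appl. 75 (1992).
7. A. Damian, E. Nichani, J. D. Lee, Self-stabilization: the implicit bias of gradient descent at the edge of stability, ICLR 2023.
8. C. Izuchukwu, S. Reich, Y. Shehu, A. Taiwo, Strong convergence of forward-reflected-backward splitting methods for solving monotone inclusions with applications to image restoration and optimal control, arXiv:2208.06871.
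9. H. J. Kushner, D. S. Clark, Stochastic Approximation Methods for Constrained and Unconstrained Systems, Springer, 1978.
10. H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020).
11. P.-E. Maingé, Regularized and inertial algorithms for common fixed points of nonlinear operators, J. Math. Anal. Appl. 344 (2008).
12. A. Moudafi, Viscosity approximation methods for fixed-points problems, J. Math. Anal. Appl. 241 (2000).
13. J.-W. Peng, J.-J. Luo, A. Adamu, A two-step inertial method with a new step-size rule for variational inequalities in Hilbert spaces, arXiv:2601.10370.
14. B. Tan, X. Qin, Strong convergence of an inertial Tseng's extragradient algorithm for pseudomonotone variational inequalities with applications to optimal control problems, arXiv:2007.11761.
15. B. Tan, X. Qin, Self adaptive viscosity-type inertial extragradient algorithms for solving variational inequalities with applications, Math. Model. Anal. 27 (2022).
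16. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000).
17. M. Wang, H. Liu, J. Yang, Convergence analysis of the self-adaptive projection method for variational inequalities with non-Lipschitz continuous operators, arXiv:2506.07349.
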